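\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\sinv}{\sigma^{-1}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Information Loss in Network Embeddings: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inner-product embedding of a two-block stochastic block model keeps all, part, or none of the model's information, according to three regimes found by Chuang and Chaintreau. Their proof imports a general limit theorem for embeddings and then analyzes a constrained optimization problem. How much of this machinery does the result need? We give a short proof that uses neither ingredient. One application of the intermediate value theorem constructs the kernel, and the boundaries between the regimes appear as the value of a single function at zero. The tangent-line inequality then shows that this kernel is the unique optimum among all embeddings. The same inequality, with a standard bound on the norm of a random matrix, gives convergence on sampled graphs at an explicit rate.
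\end{abstract}

\section{Introduction}

A network embedding assigns a vector to each node and is trained so that inner products predict edges. Inner products form a positive semi-definite (PSD) matrix, so some patterns of edge probabilities cannot be represented. Davison and Austern \cite{DA} showed that distinct random graph models can therefore have the same embedding in the limit. Chuang and Chaintreau \cite[Theorem~4.1]{CC} determined what happens for two-block stochastic block models (SBMs): there is a dense regime with no loss, a sparse regime with total loss, and a middle regime in which the kernel has rank one.

Their argument starts from an unknown minimizer and deduces its form. One must first know that a limiting minimizer exists, that it is constant on blocks, and that it obeys multiplier conditions. In this work, we construct the answer first and check that every other kernel does worse. Existence, uniqueness and block structure all follow from that check.

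\subsection{Contributions.}

We reprove the theorem of Chuang and Chaintreau (Theorem~\ref{thm:main}), including the convergence statement that they import. There are three simplifications.

\begin{enumerate}
\item \textbf{The middle regime is one equation in one unknown.} Its three coupled equations reduce to $g(\lambda)=\max(q,1-q)$, where $q$ is the between-block density and $g$ is increasing. The regime boundaries are read from $g(0)$.
\item \textbf{Optimality is one identity.} The excess risk of an arbitrary embedding is a sum of nonnegative terms. We need no Karush--Kuhn--Tucker (KKT) theorem, no coercivity estimate, and no reduction to block-constant kernels.
\item \textbf{The same identity handles sampled graphs.} Sampling adds one linear term, and bounding it replaces the appeal to \cite{DA}.
\end{enumerate}

\section{Background}

\subsection{Earlier proofs}

Davison and Austern \cite{DA} develop a limit theory for embeddings of exchangeable graphs under many sampling schemes. They use KKT conditions to solve the SBM with two blocks of equal size and density. Chuang and Chaintreau \cite{CC} take convergence and block structure from that theory. They then enumerate the active constraints of a three-variable problem, with a separate treatment of the points where the constraint qualification fails.

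A revision of their paper \cite[Theorem~4.2]{CC2} extends the result to $k$ blocks. It describes the kernel through a PSD matrix of weighted residuals whose range lies in the kernel's null space. These are the optimality conditions for the PSD cone, a form of which also appears in \cite{DA}, and they give the shortest earlier route that we know.\footnote{We have seen the main text of the revision but not its appendix. Our comparison is with the standard derivation of these conditions.} That route avoids the enumeration. It still requires showing that a minimizer exists on an unbounded cone, deriving the conditions there, and extracting the two-block equations and the sign of the cross term from a rank analysis. It also needs a limit theorem to connect the finite-dimensional problem with graphs.

\subsection{Ideas that we borrow}

The regimes and the equations~\eqref{eq:middle} are due to \cite{CC}. Certifying an optimum by a PSD residual is the easy direction of convex duality \cite{BV}, and our residual is that of \cite{CC2} up to scaling. The resulting inequality is an instance of the Pythagorean inequality for Bregman projections \cite{Br}. Bounding noise by an operator norm times a trace is standard in low-rank estimation; see \cite{MM} for logistic network models. We believe the new parts to be the scalar construction of the kernel, and its use as a certificate on the full $n\times n$ problem in place of the limit theory.

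\subsection{Stochastic Block Models}

\begin{definition}[2-block SBM]
Fix $0<a<1$ and put $b=1-a$. Split $n$ nodes into blocks of sizes $an$ and $bn$. An $n\times n$ matrix has \emph{block values} $(t_1,t_2,t_3)$ if its entries are $t_1$ within the first block, $t_2$ between blocks, and $t_3$ within the second, diagonal included. Let $P$ have block values $(p,q,r)$. The symmetric adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$.
\end{definition}

\subsection{Our Setting}

Let $\sigma(y)=e^y/(1+e^y)$, with $\sinv(0)=-\infty$ and $\sinv(1)=+\infty$. The cross-entropy loss is
\[
\ell(y,t)=-t\log\sigma(y)-(1-t)\log(1-\sigma(y))=\log(1+e^y)-ty .
\]
An embedding $\omega_1,\dots,\omega_n\in\R^d$ has Gram matrix $X_{ij}=\langle\omega_i,\omega_j\rangle$. Uniform vertex sampling selects all pairs with the same probability. Up to a constant factor, the empirical risk and its population version are therefore
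\[
\mathcal R(X)=\sum_{i\ne j}\ell(X_{ij},A_{ij}),
\qquad
\mathcal L(X)=\sum_{i,j}\ell(X_{ij},P_{ij}).
\]
If training draws a fresh graph at every step, then $A_{ij}$ is replaced by $P_{ij}$ in $\mathcal R$. Our proof covers this too, since it uses only that the $A_{ij}$, $i<j$, are independent, lie in $[0,1]$, and have means $P_{ij}$.

As in \cite{CC,DA}, a learned embedding means a global minimizer of the risk. The \emph{kernel} of the SBM is the matrix $K$ for which learned embeddings satisfy $n^{-2}\sum_{i,j}|X_{ij}-K_{ij}|\to0$ in probability. This definition comes from \cite{DA}, where the vectors range over a large fixed cube and the dimension is fixed or grows slowly. We do not assume that such a $K$ exists.

\section{A motivating example}

Take two disconnected blocks of equal size, with $p=r=0.1$ and $q=0$. Put one block at a vector $v$ and the other at $-v$, where $\sigma(\|v\|^2)=0.55$. The predicted probabilities are $0.55$ within blocks and $0.45$ between them, so each is too high by $0.45$.

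This error is also the slope of the corresponding term of $\mathcal L$. Each term lies above its tangent line, so moving to any other embedding raises $\mathcal L$ by at least $0.45$ times the change in
\[
\sum_{i,j}\langle\omega_i,\omega_j\rangle=\Big\|\sum_i\omega_i\Big\|^2 .
\]
That quantity is zero for our embedding and is never negative. Hence our embedding is optimal, in any dimension. The general proof chooses the kernel so that the errors again form a square.

\section{Information Loss}

\subsection{Exact characterizations for 2-community SBMs}

The regimes of \cite{CC} are the following sets of parameters $(p,q,r)$.
\begin{itemize}
\item \textbf{Dense, $\Pi_d$:} $p,r\ge\frac12$ and $\sinv(q)^2\le\sinv(p)\sinv(r)$. The embedding fits $P$ exactly.
\item \textbf{Sparse, $\Pi_s$:} $p,r\le\frac12$ and $(\frac12-q)^2\le(\frac12-p)(\frac12-r)$. The embedding collapses to the origin.
\item \textbf{Middle, $\Pi_m$:} all remaining parameters. The embedding lies on a line.
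\end{itemize}

\begin{theorem}[Information Loss Regimes \cite{CC}]\label{thm:main}
Let $p,r\in[0,1)$ and $q\in[0,1]$. There are real numbers $K_1,K_3\ge0$ and $K_2$, depending only on $a,p,q,r$, of the following form.
\begin{enumerate}
\item In $\Pi_d$, $(K_1,K_2,K_3)=(\sinv(p),\sinv(q),\sinv(r))$.
\item In $\Pi_s$, $K_1=K_2=K_3=0$.
\item In $\Pi_m$, $K_2=-\sqrt{K_1K_3}$ if $q\le\frac12$ and $K_2=+\sqrt{K_1K_3}$ if $q>\frac12$, and for some $\mu\ge0$,
\begin{equation}\label{eq:middle}
a^2(\sigma(K_1)-p)=\mu K_3,\qquad
b^2(\sigma(K_3)-r)=\mu K_1,\qquad
ab(\sigma(K_2)-q)=-\mu K_2 .
\end{equation}
\end{enumerate}
For every $d\ge2$, the matrix $K$ with block values $(K_1,K_2,K_3)$ is the kernel of the SBM, in both of the following senses.
\begin{enumerate}
\item[(a)] An embedding minimizes $\mathcal L$ over $(\R^d)^n$ if and only if its Gram matrix is $K$.
\item[(b)] Let $\kappa=\max(K_1,K_3)$ and $0<T\le\sqrt n$. Let $\Omega\subset\R^d$ satisfy $\{\|v\|^2\le\kappa\}\subseteq\Omega\subseteq\{\|v\|^2\le T\}$. With probability at least $1-2e^{-n}$, every minimizer of $\mathcal R$ over $\Omega^n$ satisfies
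\[
\frac1{n^2}\sum_{i,j}\big|\langle\omega_i,\omega_j\rangle-K_{ij}\big|\le C\sqrt T\,n^{-1/4},
\]
where $C$ depends only on $a,p,q,r$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appx:proof}. Some comments relate this statement to the original.

\begin{itemize}
\item Part (b) gives convergence on every large fixed cube when $d=o(\sqrt n)$, and on every large fixed ball with no restriction on $d$. Norm and dimension cannot both be unrestricted. For example, take $p=q=r=\frac14$, $A_{ij}=P_{ij}$ and $d=n$. A regular simplex with $X_{ij}=-\log 3$ for $i\neq j$ minimizes every term of $\mathcal R$, although $K=0$.
\item The condition $p,r<1$ is implicit in the original claim that the $K_i$ are real. If $p=1$, then $\sinv(p)$ is infinite and the first equation of \eqref{eq:middle} is impossible, and likewise for $r$. The same condition appears in \cite[Theorem~4.2]{CC2}.
\item The statement in \cite{CC} prints $\mu K_3$ in the second equation, a misprint corrected in \cite{CC2}. It also uses a strict inequality in case~1. This changes nothing, because at equality the values in case~1 satisfy case~3 with $\mu=0$.
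\item The conditions in case~3 determine the kernel. Our proof of (a) applies to any solution with $K_1,K_3\ge0$, so there is only one.
\end{itemize}

\section{Discussion}

The proof is constructive: in the middle regime, the kernel is found by inverting increasing functions of one variable. It also explains why the regimes do not depend on the block sizes. The sizes enter $g$ only through $\lambda/a^2$ and $\lambda/b^2$, so they disappear at $\lambda=0$.

The scalar construction is special to two blocks, and we do not claim a new construction for the $k$-block extension in \cite{CC2}. Steps~3 and~4 of the proof do not depend on the number of blocks. They apply to any attainable Gram matrix with property~\eqref{eq:cert} below.

\begin{thebibliography}{9}

\bibitem{BV} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{Br} L.~M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 7(3):200--217, 1967.

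\bibitem{CC} G.~Chuang and A.~Chaintreau. Information loss and disparate effects in network embeddings. arXiv:2509.12396, first posted September 2025. Version treating $k>2$ blocks numerically.

\bibitem{CC2} G.~Chuang and A.~Chaintreau. Information loss and disparate effects in network embeddings. arXiv:2509.12396, revised version with theorems for $k$ blocks.

\bibitem{DA} A.~Davison and M.~Austern. Asymptotics of network embeddings learned via subsampling. \emph{Journal of Machine Learning Research}, 24(138):1--120, 2023.

\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{MM} Z.~Ma and Z.~Ma. Exploration of large networks with covariates via fast and universal latent space model fitting. arXiv:1705.02372, 2017.

\bibitem{Ve} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

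\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}: Information Loss Regimes}\label{appx:proof}

Steps~1--3 prove the classification and part (a). Step~4 proves part (b), the convergence that \cite{CC} takes from \cite{DA}.

For symmetric matrices, write $\langle Z,X\rangle=\sum_{i,j}Z_{ij}X_{ij}$, and let $\|Z\|$ be the operator norm. A Gram matrix $X$ is a sum of matrices $\xi\xi^\top$, one for each coordinate of the embedding. Hence $|\langle Z,X\rangle|\le\|Z\|\tr X$, and $\langle Z,X\rangle\ge0$ when $Z$ is PSD.

\paragraph{Step 1: Constructing the kernel.}
In $\Pi_d$ and $\Pi_s$, define the $K_i$ by the stated formulas. These agree at the only common point, $p=q=r=\frac12$.

In $\Pi_m$ we must solve \eqref{eq:middle}. Replacing $(q,K_2)$ by $(1-q,-K_2)$ preserves the regimes and the equations, so assume $q\ge\frac12$. The idea is to take $\lambda=\mu K_1K_3$ as the unknown, which separates the first two equations.

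For $\lambda\ge0$, define $x\ge\max(0,\sinv(p))$ and $z\ge\max(0,\sinv(r))$ by
\begin{equation}\label{eq:xz}
a^2x\,(\sigma(x)-p)=\lambda,\qquad b^2z\,(\sigma(z)-r)=\lambda .
\end{equation}
On these ranges each left side increases continuously and strictly from $0$ to $\infty$, since $p,r<1$. So $x$ and $z$ are continuous, increasing, unbounded functions of $\lambda$. Put
\[
g(\lambda)=\sigma\big(\sqrt{xz}\big)+\sqrt{(\sigma(x)-p)(\sigma(z)-r)} .
\]
Then $g$ is continuous and increases to $1+\sqrt{(1-p)(1-r)}>q$, starting from
\[
g(0)=\begin{cases}
\sigma\Big(\sqrt{\sinv(p)\sinv(r)}\Big)&\text{if }p,r\ge\frac12,\\[4pt]
\frac12+\sqrt{(\frac12-p)(\frac12-r)}&\text{if }p,r\le\frac12,\\[4pt]
\frac12&\text{otherwise.}
\end{cases}
\]
In the first two lines, $q\le g(0)$ is exactly the condition defining $\Pi_d$ and $\Pi_s$, respectively. So $q>g(0)$ in $\Pi_m$, except when $q=\frac12$ in the third line. In that case, say $p>\frac12>r$, we solve \eqref{eq:middle} with $K_1=\sinv(p)$, $K_2=K_3=0$ and $\mu=b^2(\frac12-r)/K_1$.

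When $q>g(0)$, the intermediate value theorem gives $\lambda>0$ with $g(\lambda)=q$. Take
\[
(K_1,K_2,K_3)=(x,\sqrt{xz},z),\qquad \mu=\frac{\lambda}{xz}.
\]
The first two equations of \eqref{eq:middle} are then \eqref{eq:xz}. The third is their geometric mean:
\[
ab\,(q-\sigma(K_2))=ab\sqrt{(\sigma(x)-p)(\sigma(z)-r)}=\mu K_2 .
\]

In all three regimes, $K_1,K_3\ge0$ and $K_2^2\le K_1K_3$. So $K$ is the Gram matrix of an embedding that uses one vector of $\R^2$ for each block.

\paragraph{Step 2: The residual.}
Let $E=\sigma(K)-P$, with $\sigma$ applied entrywise, and let $(e_1,e_2,e_3)$ be its block values. We claim that
\begin{equation}\label{eq:cert}
E\text{ is PSD}\qquad\text{and}\qquad\langle E,K\rangle=0 .
\end{equation}
If $\xi\in\R^n$ has averages $u$ and $w$ on the two blocks, then
\[
\frac{\xi^\top E\xi}{n^2}=a^2e_1u^2+2ab\,e_2uw+b^2e_3w^2,
\qquad
\frac{\langle E,K\rangle}{n^2}=a^2e_1K_1+2ab\,e_2K_2+b^2e_3K_3 .
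\]
In $\Pi_d$ we have $E=0$. In $\Pi_s$ we have $K=0$, and the definition of $\Pi_s$ says that $e_1,e_3\ge0$ and $e_2^2\le e_1e_3$, so the quadratic form is nonnegative. In $\Pi_m$, where $K_2=\pm\sqrt{K_1K_3}$, substituting \eqref{eq:middle} turns the two expressions into
\[
\mu\big(\sqrt{K_3}\,u\mp\sqrt{K_1}\,w\big)^2\ge0
\qquad\text{and}\qquad
2\mu\,(K_1K_3-K_2^2)=0 .
\]

\paragraph{Step 3: Every other kernel does worse.}
Let
\[
B(y,k)=\log(1+e^y)-\log(1+e^k)-\sigma(k)(y-k)
\]
be the height of the strictly convex function $\log(1+e^y)$ above its tangent at $k$. It is positive unless $y=k$, and
\begin{equation}\label{eq:tangent}
\ell(y,t)-\ell(k,t)=B(y,k)+(\sigma(k)-t)(y-k).
\end{equation}
Sum this over all pairs and use $\langle E,K\rangle=0$. For every Gram matrix $X$,
\[
\mathcal L(X)-\mathcal L(K)=\sum_{i,j}B(X_{ij},K_{ij})+\langle E,X\rangle .
\]
The last term is nonnegative because $E$ is PSD, and the sum is positive unless $X=K$. This proves (a).

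\paragraph{Step 4: Sampled graphs.}
Let $X$ be the Gram matrix of a minimizer of $\mathcal R$ over $\Omega^n$. The vectors realizing $K$ lie in $\Omega$, so $\mathcal R(X)\le\mathcal R(K)$, and both matrices have diagonal entries in $[0,T]$. Define $W_{ij}=A_{ij}-P_{ij}$ for $i\ne j$, and $W_{ii}=E_{ii}$. Summing \eqref{eq:tangent} over $i\ne j$ gives
\[
0\ge\mathcal R(X)-\mathcal R(K)=\sum_{i\ne j}B(X_{ij},K_{ij})+\langle E-W,\,X-K\rangle .
\]
By \eqref{eq:cert}, $\langle E,X-K\rangle\ge0$. Therefore
\begin{equation}\label{eq:basic}
\sum_{i\ne j}B(X_{ij},K_{ij})\le\langle W,X-K\rangle\le 2nT\,\|W\| .
\end{equation}

With probability at least $1-2e^{-n}$, we have $\|W\|\le5\sqrt n$. We recall the standard argument. There is a set of at most $9^n$ unit vectors $\xi$ such that $\|Z\|\le2\max_\xi|\xi^\top Z\xi|$ for all symmetric $Z$ \cite[Lemmas~5.2 and~5.4]{Ve}. Let $Z$ be the off-diagonal part of $W$. Then $\xi^\top Z\xi$ is a sum over $i<j$ of independent centered variables, lying in intervals of lengths $l_{ij}=2|\xi_i\xi_j|$ with $\sum_{i<j} l_{ij}^2\le2$. Hoeffding's inequality \cite{Ho} gives
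\[
\Pr\big(|\xi^\top Z\xi|\ge s\big)\le2\exp\Big(-2s^2\Big/\sum_{i<j} l_{ij}^2\Big)\le 2e^{-s^2}.
\]
Taking $s=2\sqrt n$, we get $\|Z\|\le4\sqrt n$ outside an event of probability at most $2\cdot9^ne^{-4n}\le2e^{-n}$. The diagonal of $W$ adds at most $1$ to the norm.

Put $\varepsilon=\sqrt T\,n^{-1/4}\le1$. When $\|W\|\le5\sqrt n$, the right side of \eqref{eq:basic} is at most $10n^2\varepsilon^2$. To turn this into a bound on distances, let $c=\frac12\sigma'(\kappa+1)$ and $|k|\le\kappa$. Taylor's theorem gives $B(k\pm\varepsilon,k)\ge c\varepsilon^2$. Since $B(\cdot,k)$ is convex and vanishes at $k$, it follows that $B(y,k)\ge c\varepsilon|y-k|$ whenever $|y-k|\ge\varepsilon$. So for every $y$,
\[
|y-k|\le\varepsilon+\frac{B(y,k)}{c\varepsilon}.
\]
Apply this to the off-diagonal entries, and use $|X_{ii}-K_{ii}|\le T$ on the diagonal:
\[
\frac1{n^2}\sum_{i,j}|X_{ij}-K_{ij}|\le\varepsilon+\frac{10\varepsilon}{c}+\frac Tn\le\Big(2+\frac{10}{c}\Big)\varepsilon .
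\]
This proves (b). \qed

\end{document}
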